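# Exact Sparse Measure Recovery by Gradient Descent: The Truncated Energy Distance Has No Spurious Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle gradient descent on the energy distance recovers a uniform measure on $n$ points of the line, but it uses infinitely many Fourier moments. The existing analysis treats a frequency cutoff as an error, which is small only for a high cutoff and separated points. We prove that the cutoff creates no spurious local minimum, whatever the cutoff, the number of points, or their spacing. Gradient descent reaches zero loss from every initialization with distinct particles. It therefore recovers $n$ points of $[0,\pi]$ exactly from $n$ real moments, which is the least possible number. The proof rests on a maximum principle for Fourier partial sums of step functions. We also obtain a polynomial-time guarantee and show that the $k^{-2}$ frequency weights of the energy distance are critical.

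## 1 Introduction

### 1.1 Particles and the energy distance

Consider the recovery of

$$\mu=\frac1n\sum_{j=1}^n\delta_{w_j},\qquad w_j\in\mathbb R,$$

by moving $n$ particles down the gradient of a discrepancy between their empirical measure and $\mu$. The energy distance suits this task. Its Wasserstein gradient flow on the line converges globally [Carrillo et al., 2020], and so does its particle version [Daneshmand and Bach, 2022]. The underlying reason is displacement convexity [Daneshmand et al., 2023]. Recent work treats Coulomb and energy kernels in higher dimensions [Chizat et al., 2026; Rosenzweig et al., 2026]. These kernels involve all frequencies.

### 1.2 Recovery from finitely many moments

In super-resolution, only the frequencies up to a cutoff $m$ are observed. Daneshmand and Bach [2022] replace the attraction towards each $w_j$ by a truncated Fourier series. For $\ell$-separated points of $[0,\pi]$, they show that $m=O(n/\ell+n/\epsilon)$ makes the truncation error small enough to reach accuracy $\epsilon$.

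The truncated energy distance is also a loss function in its own right. We ask: *how low can the cutoff be before this loss starts to trap particles?* Traps seem likely. Truncation destroys displacement convexity, and the Gibbs oscillations of a cluster of points can be much stronger than the force that guides a particle to its target.

### 1.3 Main results

No cutoff creates a trap.

**Theorem 1** (An informal statement of Theorems 2 and 4 and Corollary 5). *For all $m$, $n$ and $w_1,\dots,w_n$, every local minimum of the truncated energy distance is global. Gradient descent with a fixed stepsize converges to zero loss from every initialization with distinct particles. On $[0,\pi]$, it recovers $\mu$ exactly from the first $n$ cosine moments.*

The result needs no separation, no additional particles and no warm start. It is false if the weights $k^{-2}$ are replaced by $k^{-s}$ with $0\le s<2$.

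A quantitative version shows that perturbed gradient descent locates all points to accuracy $\epsilon$ in polynomial time with $m=O(\min\{n/\epsilon,1/\ell\})$. The method also applies to a planar neural network trained on finitely many inputs, and to the approximation of arbitrary measures.

### 1.4 Limitations and discussions

Our subject is the landscape and the dynamics of gradient descent. Recovery without separation is already possible by algebraic methods, such as Newton's identities and Prony's method, and by convex programs for positive measures [de Castro and Gamboa, 2012]. We do not claim to be faster than these methods.

For unperturbed gradient descent, we prove convergence without a global rate. The bound for the perturbed algorithm is a polynomial of high degree, larger than that of Daneshmand and Bach [2022] where both apply.

Exact recovery is proved for equal weights in one dimension. On the whole circle, the loss uses the mean of $\mu$ as one additional measurement. On $[0,\pi]$, Fourier moments suffice.

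### 1.5 Outline

- Section 2 writes the loss in terms of a Fourier partial sum of an integer-valued function.
- Section 3 shows that each non-optimal stationary point contains an unstable collision.
- Sections 4 and 5 deduce global convergence and a polynomial running time.

Sections 6 and 7 treat neural networks and arbitrary measures. Proofs are in the Appendix.

## 2 Moment matching with a truncated energy distance

The energy distance is a multiple of $\int t^{-2}|\hat\nu(t)-\hat\mu(t)|^2dt$ [Székely, 2003]. As $t\to0$, the integrand tends to the squared difference of the means. Keeping the integer frequencies $|k|\le m$, where $m\ge1$, and rescaling gives

$$E_m(v)=\frac1{2\pi}\Big(\sum_{j=1}^n(v_j-w_j)\Big)^2+\frac1\pi\sum_{k=1}^m\frac1{k^2}\Big|\sum_{j=1}^n\big(e^{-\mathrm ikv_j}-e^{-\mathrm ikw_j}\big)\Big|^2 \tag{1}$$

for $v\in\mathbb R^n$. This function depends on $\mu$ through $2m+1$ real measurements.

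Let $\mathcal T_m$ denote the real trigonometric polynomials of degree at most $m$. From now on, integrals without limits are over one period, and $C$ denotes absolute constants. Define

$$F(x)=\sum_{j=1}^n\Big(\Big\lfloor\frac{x-v_j}{2\pi}\Big\rfloor-\Big\lfloor\frac{x-w_j}{2\pi}\Big\rfloor\Big).$$

This function is $2\pi$-periodic and integer-valued. Each particle $v_j$ contributes a jump $+1$, and each target $w_j$ a jump $-1$. When all points lie in $[0,2\pi]$, the energy distance equals $2n^{-2}\int F^2$. The Fourier partial sum of $F$ of order $m$ is

$$g(x)=\sum_{j=1}^n\big(G(x-v_j)-G(x-w_j)\big),\qquad G(x)=\frac{x}{2\pi}+\frac{S_m(x)}\pi,\qquad S_m(x)=\sum_{k=1}^m\frac{\sin kx}{k}.$$

Parseval's identity gives $E_m=\int g^2$. The Dirichlet kernel $K=G'$ reproduces $\mathcal T_m$, so

$$\partial_iE_m=-2g(v_i),\qquad \partial_i\partial_jE_m=2K(v_i-v_j)-2\delta_{ij}\,g'(v_i). \tag{2}$$

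For $n=1$, the second derivative is $2K(v_1-w_1)$, which changes sign. Displacement convexity thus fails even for one particle.

## 3 Beyond perturbation: The landscape for every cutoff

We say that two particles *collide* if they are equal modulo $2\pi$.

**Theorem 2** (Landscape). *Let $m,n\ge1$ and $w\in\mathbb R^n$. If $\nabla E_m(v)=0$ and $E_m(v)>0$, then two particles $v_i,v_j$ collide at a point where $g'>0$. The second derivative of $E_m$ along $e_i-e_j$ is then $-4g'(v_i)<0$. In particular, every local minimizer has zero loss.*

The proof never estimates $F-g$. It uses the orthogonality of $F-g$ to $\mathcal T_m$, through the periodic function

$$H(x)=\int_0^x(F-g)\,g'. \tag{3}$$

At a global minimizer of $H$, the graph of $g$ must pass through a jump of $F$ in the direction of that jump. When $v$ is stationary, one such minimizer is an upward zero crossing of $g$. There $F$ jumps from a negative integer to a positive integer, which takes two particles.

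The closest result we know is by Logarajah et al. [2026]. For the maximum mean discrepancy with an extended totally positive kernel and optimized weights, they show that spurious stationary points contain unstable collisions. Their argument counts the double zeros that optimal weights force on the witness function. Here the weights are fixed, and the kernel oscillates and has finite rank, so this count is unavailable.

The next proposition shows that the energy distance is a borderline case.

**Proposition 3** (The exponent is critical). *Fix $0\le s<2$ and replace $k^{-2}$ by $k^{-s}$ in (1). For $n=2$, $w=(0,\pi)$ and all sufficiently large $m$, the resulting loss has a local minimizer with positive value.*

The trap consists of two particles bound to the same target. For $s<2$, the pull of the distant target is too weak to free one of them.

## 4 Exact super-resolution with particle gradient descent

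Let $g_t$ be the function $g$ at the iterate $v^{(t)}$. By (2), gradient descent on $E_m$ is

$$v_i^{(t+1)}=v_i^{(t)}+2\gamma\,g_t\big(v_i^{(t)}\big). \tag{GD}$$

An iteration costs $O(nm)$ operations. Unlike the algorithm of Daneshmand and Bach [2022], it truncates the repulsion as well as the attraction, and it does not normalize the step.

**Theorem 4** (Global convergence). *Let $m,n\ge1$, $w\in\mathbb R^n$ and $0<\gamma\le1/(3nm)$. From every $v^{(0)}$ without collisions, (GD) converges to a zero of $E_m$.*

1. *If $2m+1\ge n$, the limit equals $w$ modulo $2\pi$, up to a permutation. If in addition the $w_j$ are distinct modulo $2\pi$, the convergence is eventually linear.*
2. *If $2m+1<n$ and the $w_j$ are distinct modulo $2\pi$, the measurements do not determine $\mu$.*

On the half circle, a reflection removes the need to know the mean.

**Corollary 5** ($n$ points from $n$ moments). *Let $w\in[0,\pi]^n$ and $m\ge n$. Run gradient descent with stepsize $0<\gamma\le1/(6nm)$ on*

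$$E_m^{\cos}(v)=\frac2\pi\sum_{k=1}^m\frac1{k^2}\Big(\sum_{j=1}^n(\cos kv_j-\cos kw_j)\Big)^2,$$

*starting from any $n$ distinct points of $(0,\pi)$. The iterates converge to a permutation of $w$.*

Earlier guarantees for gradient methods in super-resolution use separation and a warm start [Traonmilin and Aujol, 2020; Ferreira Da Costa and Chi, 2023], a spectral preprocessing step [Fannjiang et al., 2025], or many particles with trainable weights [Chizat, 2022]. To our knowledge, global convergence was not known with exactly $n$ particles and the minimal number of Fourier moments.

In the variable $\cos v$, $E_m^{\cos}$ is the Chebyshev moment loss that Musco et al. [2025] minimize over weights on a grid. For $n=1$, its derivative is

$$-\tfrac2\pi\big(S_m(2v)+S_m(w-v)-S_m(w+v)\big).$$

Corollary 5 can therefore be seen as a many-particle counterpart of the inequality $S_m(x+y)\le S_m(x)+S_m(y)$ on $[0,\pi]^2$, due to Alzer and Koumandos [2006].

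## 5 Recovery in polynomial time

Theorem 2 is stable, with constants that do not depend on $w$.

**Theorem 6** (Quantitative landscape). *Let $0<\theta\le1/2$. If $\|\nabla E_m(v)\|_1\le\theta^2$ and $\nabla^2E_m(v)\succeq-\theta I$, then*

$$E_m(v)\le Cn^2m\,\theta\log(m/\theta).$$

The perturbed gradient descent of Jin et al. [2017], which occasionally adds a small random vector to the iterate, finds such points efficiently. Let $\ell\ge0$ be the smallest distance between two targets on the circle. The notation $\tilde O$ hides logarithmic factors.

**Corollary 7.** *Let $w,v^{(0)}\in[0,2\pi]^n$ and $\delta,\epsilon,\kappa\in(0,1)$. With probability at least $1-\kappa$, perturbed gradient descent reaches $n^{-2}E_m\le\delta$ in $\tilde O(n^5m^9\delta^{-4})$ iterations. If $m\ge C\min\{n/\epsilon,1/\ell\}$, then with the same probability it finds particles that match the targets one-to-one within distance $\epsilon$ on the circle, in time polynomial in $n$, $m$, $1/\epsilon$ and $\log(1/\kappa)$.*

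If $w\in[0,\pi]^n$ and the mean is unknown, the corollary applies to the reflected points $w_j,\,2\pi-w_j$, with $\ell$ their separation.

## 6 Global optimality for a toy neural network

Daneshmand and Bach [2022] identify the energy distance with the population loss of a planar network with zero-one activations. Their truncated series corresponds to the polynomial activation

$$\varphi_m(t)=\frac12+\frac2\pi\sum_{k\le m,\ k\text{ odd}}\frac{(-1)^{(k-1)/2}}{k}\,T_k(t),$$

where $m$ is odd and the $T_k$ are the Chebyshev polynomials. Write $\hat v=(\sin v,\cos v)$ and

$$L_m(v)=\mathbb E_x\Big(\frac1n\sum_{j=1}^n\varphi_m(x^\top\hat v_j)-\frac1n\sum_{j=1}^n\varphi_m(x^\top\hat w_j)\Big)^2.$$

The input $x$ is uniform either on the unit circle or on at least $2m+1$ equally spaced points of it.

**Theorem 8.** *Let $w\in(0,\pi)^n$. Every local minimizer of $L_m$ on $[0,\pi]^n$ has zero loss. If $m\ge n-1$, it is a permutation of $w$.*

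## 7 Measures with arbitrary weights

For any probability measure $\mu$ on $[0,2\pi]$, define $E_m$, $F$ and $g$ by replacing each sum $\sum_j\phi(w_j)$ with $n\int\phi\,d\mu$. An exact fit may be impossible, but for fixed $m$ the moments are matched up to $O(1/n)$.

**Theorem 9.** *Let $0<\gamma\le1/(3nm)$. For every $\mu$ and every initialization without collisions, (GD) converges to a point with $E_m\le16m/\pi$. In particular, the limiting empirical measure $\nu$ satisfies*

$$\sum_{k=1}^m\frac1{k^2}\Big|\int e^{-\mathrm ikx}\,d(\nu-\mu)\Big|^2\le\frac{16m}{n^2}.$$

## 8 Conclusion

The global convergence of particles under the energy distance survives every frequency cutoff, although displacement convexity does not. Gradient descent therefore needs no more moments than identifiability does. A polynomial rate without perturbations remains open, as does the landscape for weights $k^{-s}$ with $s>2$.

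## A Stationary points

We use three elementary facts throughout.

*Division.* If $P\in\mathcal T_m$ and $P(p)=0$, then $P(x)\cot\frac{x-p}2\in\mathcal T_m$. Indeed, the cotangent equals $\mathrm i(e^{\mathrm ix}+e^{\mathrm ip})/(e^{\mathrm ix}-e^{\mathrm ip})$, and its denominator divides the Laurent polynomial $P$.

*Testing.* For $Q\in\mathcal T_m$, integration by parts gives

$$\sum_jQ(w_j)-\sum_jQ(v_j)=\int Q'F=\int Q'g. \tag{4}$$

*Smoothness.* Since $K(x)=\frac1{2\pi}\sum_{|k|\le m}e^{\mathrm ikx}$, we have

$$|K^{(r)}|\le \tfrac12m^{r+1},\qquad |g'|\le nm,\qquad |g''|\le nm^2. \tag{5}$$

By (2), $\|\nabla^2E_m\|\le3nm$, and $\nabla^2E_m$ is $Cnm^2$-Lipschitz.

### A.1 A maximum principle for Fourier partial sums

Let $F$ be any $2\pi$-periodic step function, let $g$ be its partial sum of order $m$, and define $H$ by (3). Then $H$ is Lipschitz. It is periodic because $F-g$ is orthogonal to $g'$. Away from the jumps of $F$, set

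$$B=H-Fg+\tfrac12g^2. \tag{6}$$

Between jumps, $B'=0$. Thus $B$ is a periodic step function, and its jump at $x$ is $-g(x)\,(F(x+)-F(x-))$.

**Lemma 10** (Maximum principle). *Suppose $g$ is not constant, and let $p$ be a global minimizer of $H$. Then one of the following holds:*

- *$g'(p)>0$ and $F(p-)<g(p)<F(p+)$;*
- *$g'(p)<0$ and $F(p-)>g(p)>F(p+)$.*

*Moreover, $\min B\le\min H$.*

*Proof.* Suppose $g'(p)=0$. Then $g'(x)\cot\frac{x-p}2$ belongs to $\mathcal T_m$, so it is orthogonal to $F-g$. Also $H(x)-H(p)=O((x-p)^2)$, so integration by parts produces no boundary terms:

$$0=\int_p^{p+2\pi}H'(x)\cot\frac{x-p}2\,dx=\frac12\int_p^{p+2\pi}\frac{H(x)-H(p)}{\sin^2\frac{x-p}2}\,dx.$$

The last integrand is nonnegative, so $H$ is constant. (This step is the usual maximum principle for the half-Laplacian.) But on an interval where $F$ is constant, $H'=(F-g)g'$ is a product of two nonzero trigonometric polynomials. This contradiction shows that $g'(p)\ne0$.

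Suppose $g'(p)>0$. If $F(p+)\le g(p)$, then $H'<0$ just to the right of $p$. If $F(p-)\ge g(p)$, then $H'>0$ just to the left of $p$. Both contradict minimality, which proves the first alternative. The second follows on replacing $F$ by $-F$, which leaves $H$ unchanged.

In both cases $g(p)$ is a convex combination of $F(p-)$ and $F(p+)$. By (6), the same combination of $B(p-)$ and $B(p+)$ equals $H(p)-g(p)^2/2\le\min H$. ∎

We now return to the function $F$ of Section 2. Each target contributes the jump $g(w_j)$ to $B$, and each particle the jump $-g(v_i)$. Put

$$\eta=\sum_i|g(v_i)|=\tfrac12\|\nabla E_m\|_1.$$

**Lemma 11.** *If $g$ is not constant and has a zero, then there is a point $z$ with*

$$g(z)=0,\qquad g'(z)\ge0,\qquad H(z)\le\min B+\eta.$$

*Proof.* Choose $x$, distinct from all particles and targets modulo $2\pi$, with $B(x)=\min B$ and $g(x)\ne0$.

If $g(x)>0$, let $z$ be the last zero of $g$ before $x$. Then $g'(z)\ge0$. In $(z,x)$, the targets increase $B$, and the particles decrease it by at most $\eta$ in total. Hence $H(z)=B(z+)\le B(x)+\eta$.

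If $g(x)<0$, let $z$ be the first zero after $x$. Again $g'(z)\ge0$. In $(x,z)$, the targets decrease $B$, and the particles increase it by at most $\eta$. Hence $H(z)=B(z-)\le B(x)+\eta$. ∎

### A.2 Proof of Theorem 2

By (2), $g$ vanishes at every particle, so $\eta=0$. Since $\int g^2>0$, $g$ is not constant. Lemmas 10 and 11 give a zero $z$ with $g'(z)\ge0$ and

$$H(z)\le\min B\le\min H.$$

So $z$ is a global minimizer of $H$. Lemma 10 then yields $g'(z)>0$ and $F(z-)<0<F(z+)$. As $F$ is integer-valued, it jumps by at least $2$ at $z$, and two particles collide there. The value of the second derivative follows from (2). ∎

### A.3 Proof of Proposition 3

Let $\psi_m(x)=\sum_{k\le m}k^{-s}(1-\cos kx)$. Expanding the squares, the modified loss is

$$\tilde E(v)=\frac{(v_1+v_2-\pi)^2}{2\pi}+\frac2\pi\Big[\psi_m(v_1)+\psi_m(v_2)-\psi_m(v_1-v_2)+\psi_m(v_1-\pi)+\psi_m(v_2-\pi)-\psi_m(\pi)\Big].$$

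By convergence of Riemann sums, locally uniformly in $y$,

$$m^{s-1}\psi_m(y/m)\to\psi(y):=\int_0^1t^{-s}(1-\cos ty)\,dt.$$

Near $\pm\pi$, Abel summation gives $|\psi_m'|\le C\max\{1,m^{1-s}\}$. Since $s<2$, it follows that, locally uniformly,

$$\tfrac\pi2m^{s-1}\big[\tilde E(a/m,b/m)-\tilde E(0,0)\big]\to W(a,b):=\psi(a)+\psi(b)-\psi(a-b).$$

We have $\inf W<0$, because $W(1,0)=0$ and $\partial_bW(1,0)=\psi'(1)>0$. We claim that $\liminf W\ge0$ at infinity. By symmetry, let $|a|\ge|b|$ and $|a|\to\infty$. Along a subsequence, one of three cases holds.

- *$b$ is bounded.* The Riemann–Lebesgue lemma gives $\psi'(y)\to0$ at infinity. Hence $W=\psi(b)+o(1)$, and $\psi\geq0$.
- *$|b|\to\infty$ and $s<1$.* Then $\psi(a)$ and $\psi(b)$ tend to $1/(1-s)$, while $\psi\le2/(1-s)$ everywhere.
- *$|b|\to\infty$ and $s\ge1$.* Then $\psi(y)=\phi(|y|)+O(1)$, where $\phi(y)=\log(1+y)$ for $s=1$, and $\phi(y)$ is a positive multiple of $y^{s-1}$ for $s>1$. As $\phi$ is increasing and concave, $W\ge2\phi(|b|)-\phi(2|b|)-O(1)\to\infty$.

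So the minimum of $W$ over a large disc is strictly below its minimum over the boundary. For large $m$, $\tilde E$ therefore has a local minimizer within $O(1/m)$ of $(0,0)$. The first term of $\tilde E$ is positive there. ∎

## B Particle gradient descent

### B.1 Collisions and identifiability

**Lemma 12.** *For $0<\gamma\le1/(3nm)$ and $v^{(0)}$ without collisions, (GD) converges to a stationary point. In the limit, no two particles collide at a point where $g'>0$. The same holds for the general targets of Section 7.*

*Proof.* Formulas (2), (4) and (5) hold for general targets as well. Convergence follows from the standard Łojasiewicz argument [Absil et al., 2005]. By smoothness,

$$E_m(v^{(t)})-E_m(v^{(t+1)})\ge\tfrac12\|\nabla E_m(v^{(t)})\|\,\|v^{(t+1)}-v^{(t)}\|.$$

Let $E_*$ be the limit of the energies, and put $\Delta_t=E_m(v^{(t)})-E_*$. If some $\Delta_t$ vanishes, the iterates are constant from then on. Assume otherwise.

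The function $E_m$ is real-analytic. It is invariant under the shifts in $2\pi\mathbb Z^n$ whose coordinates sum to zero, and its sublevel sets are compact modulo these shifts. The Łojasiewicz gradient inequality therefore holds uniformly near the level $E_*$: there are $c>0$ and $\alpha\in(0,1)$ with $\|\nabla E_m(v^{(t)})\|\ge c\Delta_t^\alpha$ for large $t$. By concavity,

$$\Delta_t^{1-\alpha}-\Delta_{t+1}^{1-\alpha}\ge(1-\alpha)\Delta_t^{-\alpha}(\Delta_t-\Delta_{t+1})\ge\tfrac{c(1-\alpha)}2\|v^{(t+1)}-v^{(t)}\|.$$

The steps are thus summable, and the iterates converge to a stationary point.

By (5), the map $x\mapsto x+2\gamma g_t(x)$ has derivative at least $1/3$. It is a diffeomorphism of the circle, so no collision occurs at a finite time. Suppose particles $i$ and $j$ collide in the limit at a point $z$ with $g'(z)>0$. For a suitable integer $r$, the gap $d_t=v_i^{(t)}-v_j^{(t)}-2\pi r$ is nonzero and tends to zero. By the mean value theorem,

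$$d_{t+1}=\big(1+2\gamma g_t'(\xi_t)\big)\,d_t,\qquad g_t'(\xi_t)\to g'(z)>0.$$

So $|d_t|$ is eventually increasing, a contradiction. ∎

The next lemma is the classical Sturm–Hurwitz sign count, combined with integrality.

**Lemma 13.** *If a nonzero integer-valued periodic step function is orthogonal to $\mathcal T_r$, then its upward jumps over one period sum to at least $2r+2$.*

*Proof.* Suppose the function has only $2j\le2r$ sign changes, placed at $x_1,\dots,x_{2j}$. Then one of $\pm\prod_l\sin\frac{x-x_l}2\in\mathcal T_r$ has a positive inner product with it, a contradiction. So there are at least $r+1$ disjoint passages from a value $\le-1$ to a value $\ge1$. ∎

### B.2 Proof of Theorem 4

By Lemma 12 and Theorem 2, the iterates converge to a point with $E_m=0$. There $F$ is orthogonal to $\mathcal T_m$, and its upward jumps sum to at most $n$. If $n\le2m+1$, Lemma 13 gives $F=0$, so the particles and the targets agree as multisets on the circle.

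Now let the $w_j$ be distinct modulo $2\pi$. The rows of the Jacobian of the $2m+1$ measurements at $w$ are the values of a basis of $\mathcal T_m$ at $w_1,\dots,w_n$. Its rank is therefore $\min\{n,2m+1\}$. If $n\le2m+1$, the Hessian at the limit is positive definite, which gives the linear rate. If $n>2m+1$, the implicit function theorem gives a manifold of dimension $n-2m-1$ through $w$ on which the measurements are constant. ∎

### B.3 Proof of Corollary 5

Apply Theorem 4 to the $2n$ particles $(v,-v)$ and the targets $(w,-w)$. Their loss is $2E_m^{\cos}(v)$, and $g$ is odd. Hence $\partial_iE_m^{\cos}=-2g(v_i)$, and (GD) for the doubled system is gradient descent on $E_m^{\cos}$ together with its mirror image.

The doubled initialization has no collisions. The increasing map $x\mapsto x+2\gamma g_t(x)$ fixes $0$ and $\pi$, so the $v_i$ stay in $(0,\pi)$. Finally, $m\ge n$ implies $2m+1\ge2n$. ∎

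## C Polynomial-time recovery

### C.1 Proof of Theorem 6

We have $\eta\le\theta^2$. If $g$ is constant, then $E_m\le2\pi\eta^2$ and we are done, so assume it is not. The sums $S_m$ are uniformly bounded, hence $A:=\|F-g\|_\infty\le Cn$. Add the same constant to $H$ and $B$ so that $\min H=0$. By Lemma 10, $\min B\le0$.

**Step 1: $H$ controls the energy.** We first find a point $z$ with $H(z)\le\min B+Cn\eta$, such that either $g'(z)=0$, or $g(z)=0$ and $g'(z)>0$.

If $g$ has a zero, Lemma 11 provides it. Otherwise $g$ has constant sign. The jumps that the particles contribute to the periodic function $B$ then have one sign and total size $\eta$, and those of the targets have the other sign. So $\max B-\min B\le\eta$. Let $z$ minimize $|g|$. Then $g'(z)=0$ and $|g(z)|\le\eta$, and (6) gives $H(z)\le B(z+)+A\eta+\eta^2/2$, as required.

It follows that $H(z)\le Cn\theta^2$ and $\min B\ge-Cn\theta^2$. Integrating (6) and using $\int Fg=\int g^2$, we obtain

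$$E_m=2\int H-2\int B\le2\int H+Cn\theta^2. \tag{7}$$

**Step 2: an almost critical point of $g$ almost minimizes $H$.** We find $u$ with

$$0\le g'(u)\le m\theta,\qquad H(u)\le Cn\theta^2. \tag{8}$$

If $g'(z)=0$, take $u=z$. Otherwise $g(z)=0$, and we let $(a,b)\ni z$ be the maximal interval on which $g'>0$. If $F\ge0$ on $(a,z)$, then $H'\ge0$ there, and $u=a$ works. If $F\le0$ on $(z,b)$, then $H'\le0$ there, and $u=b$ works.

In the remaining case, $F$ rises by at least $2$ inside $(a,b)$. This interval is shorter than $2\pi$, so it contains representatives $x_1\le x_2$ of two different particles $v_i,v_j$. Let $u$ minimize $g'$ on $[x_1,x_2]$, and put $d=x_2-x_1$. By monotonicity $|g(u)|\le\eta$, so

$$H(u)\le H(z)+A|g(u)-g(z)|\le Cn\theta^2.$$

We also have $g'(u)\,d\le g(x_2)-g(x_1)\le\theta^2$, which proves (8) when $d\ge\theta/m$. When $d<\theta/m$, we apply the Hessian bound to $e_i-e_j$. By (2) and (5),

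$$-2\theta\le4\big(K(0)-K(d)\big)-2g'(x_1)-2g'(x_2)\le m^3d^2-4g'(u).$$

Thus $g'(u)\le\theta/2+m\theta^2/4\le m\theta$.

**Step 3: the maximum principle with errors.** Translate so that $u=0$, and put $\rho=\theta/m$. On $[-\rho,\rho]$, (5) and (8) give $|g'|\le2nm\theta$, and hence $H\le Cn^2\theta^2$.

The function $q(x)=(g'(x)-g'(0))\cot\frac x2$ belongs to $\mathcal T_m$, and $|q|\le2nm^2$. From $\int(F-g)q=0$ we get

$$\Big|\int_\rho^{2\pi-\rho}H'\cot\frac x2\,dx\Big|\le4\rho Anm^2+A\,g'(0)\int_\rho^{2\pi-\rho}\Big|\cot\frac x2\Big|dx\le Cn^2m\theta\log\frac m\theta.$$

Integration by parts gives

$$\frac12\int_\rho^{2\pi-\rho}\frac{H}{\sin^2\frac x2}\,dx=\int_\rho^{2\pi-\rho}H'\cot\frac x2\,dx+\big(H(\rho)+H(-\rho)\big)\cot\frac\rho2.$$

The last term is at most $Cn^2m\theta$. Since $H\ge0$, we conclude that $\int H\le Cn^2m\theta\log(m/\theta)$. Now apply (7). ∎

### C.2 Proof of Corollary 7

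**Energy.** We use Theorem 3 of Jin et al. [2017]. Suppose a function has an $L$-Lipschitz gradient, an $R$-Lipschitz Hessian and initial optimality gap at most $\Delta$, and let $\tau\le L^2/R$. With probability $1-\kappa$, perturbed gradient descent returns, within $\tilde O(L\Delta/\tau^2)$ iterations, a point with gradient norm at most $\tau$ and Hessian at least $-\sqrt{R\tau}\,I$.

Here $L=3nm$ and $R=Cnm^2$. Initially $|F|\le n$, so we may take $\Delta=2\pi n^2$. The choice $\tau=\theta^2/R$ yields the hypotheses of Theorem 6 in $\tilde O(n^5m^5\theta^{-4})$ iterations. Taking $\theta$ of order $\delta/(m\log(2m/\delta))$ proves the first claim.

**Positions without separation.** This step follows Musco et al. [2025]. Convolving a $1$-Lipschitz periodic function with the Jackson kernel gives a $1$-Lipschitz $Q\in\mathcal T_m$ within $C/m$ of it. By (4) and Kantorovich duality,

$$\min_\sigma\sum_i\operatorname{dist}(v_i,w_{\sigma(i)})\le Cn/m+\sqrt{2\pi E_m},$$

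where $\sigma$ ranges over permutations. This settles the case $m\ge Cn/\epsilon$.

**Positions with separation.** Let $m\ge\max\{128,4\pi/\ell\}$, and let $D(x)$ be the distance from $x$ to the nearest target. We use Lemma 2.4 of Candès and Fernandez-Granda [2013]. For any prescribed values $\pm1$ at the targets, it provides an interpolant $Q\in\mathcal T_m$ with $|Q|\le1-c\min\{1,m^2D^2\}$, where $c>0$ is absolute. Bernstein's inequality gives $|Q'|\le m$ and $|Q''|\le m^2$.

Put $\xi=m\sqrt{2\pi E_m}$ and suppose $\xi<c$. With all values equal to $+1$, (4) gives $\sum_im^2D(v_i)^2\le\xi/c$. Assign each particle to a nearest target, and let $n_j$ be the number assigned to $w_j$. Now prescribe $-1$ at $w_j$ only. Since $Q'$ vanishes at the targets, (4) and Taylor's formula give $2|n_j-1|\le\xi+\xi/(2c)$.

For $\xi$ below an absolute constant, every $n_j$ therefore equals $1$, and each particle is within $\sqrt{\xi/c}/m$ of its target. In both cases an inverse-polynomial $\delta$ suffices. ∎

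## D Neural networks

### D.1 Proof of Theorem 8

Write $x=(-\cos y,\sin y)$, so that $x^\top\hat v=\sin(y-v)$. The function $\varphi_m(\sin y)$ is the Fourier partial sum of $\mathbf 1_{(0,\pi)}$. Redefine $F$ as the periodic extension of

$$\sum_j\big(\mathbf 1_{(v_j,v_j+\pi)}-\mathbf 1_{(w_j,w_j+\pi)}\big),$$

and let $g$, $H$ and $B$ be as in Section A.1. Then $2\pi n^2L_m=\int g^2$ for both input distributions, since equally spaced quadrature with at least $2m+1$ nodes is exact on $\mathcal T_{2m}$.

The functions $F$ and $g$ change sign under a shift by $\pi$, so $H$ and $B$ are $\pi$-periodic. As in (2), $\partial_i\int g^2=-4g(v_i)$. When $v_i=v_j$, the second derivative of $\int g^2$ along $e_i-e_j$ is $-8g'(v_i)$.

Let $v$ be a local minimizer with $g\ne0$. Since $g$ has mean zero, it is not constant. It vanishes at all particles in $(0,\pi)$. The values $F(0+)$ and $F(0-)$ count the particles at $0$ and at $\pi$, respectively. Optimality at the endpoints, together with $g(\pi)=-g(0)$, shows that

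$$F(0+)=F(0-)=0\quad\text{or}\quad g(0)\le0. \tag{9}$$

In either case, $g(0)$ is not strictly between $F(0-)$ and $F(0+)$. By Lemma 10, neither $0$ nor $\pi$ minimizes $H$.

Choose $y\in(0,\pi)$, away from particles and targets, with $B(y)=\min B$ and $g(y)\ne0$. Move left if $g(y)>0$ and right if $g(y)<0$. Stop at the first point $z$ that is a zero of $g$ or an endpoint of $[0,\pi]$. No particle is crossed, so $B$ does not increase along the way, as in Lemma 11.

If $g(z)\ne0$, then $z$ is an endpoint and $g(0)>0$, so $F$ vanishes near $z$ by (9). Thus $Fg\to0$ at $z$ in all cases, and (6) gives $H(z)\le\min B\le\min H$.

So $z$ minimizes $H$. It must then be an interior zero with $g'(z)\ge0$. By Lemma 10, $g'(z)>0$ and two particles lie at $z$. Splitting them decreases the loss, a contradiction. Hence $g=0$.

Since $m+1$ is even, $F$ is then orthogonal to $\mathcal T_{m+1}$. Its upward jumps sum to at most $2n$. If $m\ge n-1$, then $2n<2(m+1)+2$, and Lemma 13 gives $F=0$. So $v$ is a permutation of $w$. ∎

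## E Arbitrary measures

### E.1 Proof of Theorem 9

Consider the stationary limit given by Lemma 12, and assume $E_m>0$. Regard $\mu$ as a measure on the circle, and let $B$ be a primitive of $ng\,d\mu$. Applying (4) to $Q=g$ shows that $B$ is periodic.

The function $B$ is continuous at the zeros of $g$, nondecreasing where $g>0$, and nonincreasing where $g<0$. It therefore attains its minimum at a zero of $g$ where $g'\ge0$. Translate this zero to the origin and normalize $B(0)=0$. Then $B\ge0$, and $B(x)=o(|x|)$ as $x\to0$.

Let $N$ be the number of particles at the origin, and set

$$Q(x)=-g(x)\cot\frac x2\in\mathcal T_m,\qquad J=\int\frac{g^2}{\sin^2\frac x2}\ge E_m.$$

Integration by parts gives $\int Q'g=J/4$. We have $Q(0)=-2g'(0)$, and $Q$ vanishes at all particles away from the origin. Moreover,

$$n\int Q\,d\mu=-2n\mu(\{0\})\,g'(0)-\int_{(0,2\pi)}\cot\frac x2\,dB\le-\frac12\int\frac{B}{\sin^2\frac x2}\le0.$$

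So (4) yields $J\le8Ng'(0)$. In particular $g'(0)>0$, and Lemma 12 gives $N\le1$.

The function $g(x)/\sin\frac x2$ is a combination of the $2m$ orthogonal exponentials with frequencies $\pm\frac12,\dots,\pm(m-\frac12)$. Its value at the origin is $2g'(0)$, so the Cauchy–Schwarz inequality gives $4g'(0)^2\le mJ/\pi$. Therefore $J^2\le64g'(0)^2\le16mJ/\pi$, and $E_m\le J\le16m/\pi$. The bound on the moments follows from (1). ∎
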